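# The Cost of Rule Refinement in the Tableau Synthesis Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule refinement removes branches from a tableau rule by turning conclusions into premises. We study how much this can enlarge shortest proofs. If negated atoms serve as premises only in clash rules, atomic rule refinement turns $\ell$ branches into at most $3^{\ell/3}$, and we determine the exact worst case for every $\ell$. Under the general rule refinement condition, the number of inferences can grow from linear to more than any prescribed recursive function, for a suitable decidable modal logic. This loss, and an exponential loss for the logic $\mathrm K_m(\neg)$ with $m\ge2$, cannot be repaired by finitely many valid non-branching rules, as long as the subformula property is kept and auxiliary symbols refer only to frames.

## 1 Introduction

Labelled tableau calculi are a standard tool for reasoning in modal and description logics, and much of the effort in designing them goes into avoiding case distinctions. The tableau synthesis framework of Schmidt and Tishkovsky [12] makes this effort systematic. It generates a calculus from a first-order specification of the semantics and then *refines* the rules by moving conclusions into the premises. For instance, the familiar box rule arises from a generated rule with two branches.

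Refinement can destroy completeness. Tishkovsky and Schmidt [13, 14] give two ways to prevent this. One is *atomic rule refinement*, which moves only negated atoms. The other is to extend the specification by derivable statements until a *general rule refinement condition* holds. They use the latter for $\mathrm K_m(\neg)$, the multi-modal logic with negation of relations. Their motivation is efficiency, while their theorems concern soundness and completeness. This leaves two questions. How much can refinement enlarge a shortest proof? Can a better specification, or further derived rules, prevent the loss?

In this paper we answer the first question, and we answer the second for a class of calculi that we call *narrow*. A narrow calculus is a finite set of valid rules with the subformula property. It branches only at disjunctions and, for $\mathrm K_m(\neg)$, at the one branching modal rule retained in [13]. It may rest on any frame semantics for the logic, with any auxiliary predicates and functions on frames. The results are as follows.

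1. Suppose that negated atoms are premises only of clash rules. Then the worst-case effect of atomic rule refinement on a tableau with $\ell$ branches is exactly the largest product of positive integers with sum $\ell$. This is $3^{\ell/3}$ when $3$ divides $\ell$ (Theorems 1 and 2).
2. For $m\ge 2$, every narrow calculus for $\mathrm K_m(\neg)$, including the refined calculus of [13], needs $2^n$ branches on formulae that the unrefined calculus refutes in $O(n)$ inferences. The same holds for $\mathrm K_m$ if the specification behind the unrefined calculus contains one additional logically valid sentence (Theorem 3).
3. For every recursive function $F$ there is a decidable modal logic with a branching frame rule that satisfies the general rule refinement condition, and for which the following holds. With this rule, certain inputs have refutations with $O(n)$ inferences. Every narrow calculus for the logic needs more than $F(n)$ inferences for almost all $n$ (Theorem 4).

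The lower bounds concern shortest proofs, so they hold for every search strategy.

It is well known that forward-chaining provers can make many case distinctions that goal-directed provers avoid [9]. Separations between particular tableau systems are also known [1, 2, 5], and Ehrenfeucht and Mycielski [6] obtained speed-ups from additional axioms for undecidable theories. To our knowledge, the exact bound is new, as are the lower bounds against all narrow calculi for a logic. Our proofs borrow two ideas. That a schematic rule inspects only a bounded part of a formula goes back to Parikh [10]. That short proofs can reveal which of two alternatives holds is the feasible disjunction property of Buss and Mints [4]; see [7] for modal logics.

Section 2 fixes the logics and their calculi, and Section 3 recalls rule refinement. Section 4 gives the exact cost of atomic rule refinement. Narrow calculi are introduced in Section 5, and the two lower bounds for them follow in Sections 6 and 7. Section 8 discusses the hypotheses. All proofs are in the Appendix.

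## 2 The logics and their calculi

The formulae of $\mathrm K_m$ and $\mathrm K_m(\neg)$ are given by $\phi::=p\mid\neg\phi\mid\phi\vee\phi\mid[\alpha]\phi$. In $\mathrm K_m$ the relation $\alpha$ is one of $m$ constants $a,b,\dots$. In $\mathrm K_m(\neg)$ relations are also closed under $\neg$, which denotes complement. We write $\phi\wedge\psi$ for $\neg(\neg\phi\vee\neg\psi)$ and $\langle\alpha\rangle\phi$ for $\neg[\alpha]\neg\phi$. The symbols $\top$ and $\bot$, when used as formulae, stand for a tautology and its negation.

A *literal* is a possibly negated atom $\nu(\phi,t)$, $\nu(\alpha,t,t')$ or $P(\bar t)$, where $P$ is an auxiliary predicate. The first two atoms say that $\phi$ holds at $t$ and that $t'$ is an $\alpha$-successor of $t$. Domain terms are built from a root constant $o$, a Skolem function $f(\alpha,\phi,t)$ and auxiliary functions. *Auxiliary symbols have domain arguments only.* Equality, when present, is treated as an auxiliary predicate with its own rules.

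A *frame* interprets the relation constants and the auxiliary symbols over a non-empty set of points. A *model* adds a valuation and an interpretation of $f$ that satisfies the *witness condition*: $f(\alpha,\phi,v)$ is an $\alpha$-successor of $v$ falsifying $\phi$ whenever such a successor exists.

A rule $X_0/X_1\mid\dots\mid X_n$ consists of finite sets of literals, with variables for formulae, relations and points. Rules do not mention $o$. The members of $X_0$ are the premises, and $X_1,\dots,X_n$ are the denominators. A rule with $n=0$ is a *closure rule*, written $X_0/\bot$. A rule is *valid* on a frame if, in every model on that frame and under every instantiation of its variables, truth of the premises implies truth of all members of some denominator.

A tableau for a set $N$ of formulae is a tree of sets of ground literals with root $\{\nu(\phi,o)\mid\phi\in N\}$. An *inference* applies a ground instance of a rule to a node that contains its premises, and creates one child for each denominator by adding that denominator. Variables absent from the premises may be instantiated arbitrarily. A *closed tableau* is finite and ends every branch with a closure rule. We measure it by its numbers of branches and of inferences.

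The generated calculus $T_{\mathrm K_m}$ of [13] consists of the *clash rules* $\xi,\neg\xi/\bot$ for atoms $\xi$, and the rules

$$
\frac{\nu(\neg p,x)}{\neg\nu(p,x)}\qquad
\frac{\neg\nu(\neg p,x)}{\nu(p,x)}\qquad
(\vee)\ \frac{\nu(p\vee q,x)}{\nu(p,x)\mid\nu(q,x)}\qquad
\frac{\neg\nu(p\vee q,x)}{\neg\nu(p,x),\ \neg\nu(q,x)}
$$

$$
(\mathsf{box})\ \frac{\nu([r]p,x)}{\neg\nu(r,x,y)\mid\nu(p,y)}\qquad
(\Diamond)\ \frac{\neg\nu([r]p,x)}{\nu(r,x,f(r,p,x)),\ \neg\nu(p,f(r,p,x))}.
$$

The calculus $T_{\mathrm K_m(\neg)}$ also has the rules $\nu(\neg r,x,y)/\neg\nu(r,x,y)$ and $\neg\nu(\neg r,x,y)/\nu(r,x,y)$.

## 3 Rule refinement

Let $\rho=X_0/X_1\mid\dots\mid X_n$ be a rule of a calculus $T$. The *refinement* $\mathsf{ref}(\rho,T)$ replaces $\rho$ by the rules
$$X_0\cup\{{\sim}\psi\}\,/\,X_2\mid\dots\mid X_n\qquad(\psi\in X_1),$$
where ${\sim}\psi$ is the complement of $\psi$. Refining $(\mathsf{box})$ gives
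$$(\Box)\ \frac{\nu([r]p,x),\ \nu(r,x,y)}{\nu(p,y)}.$$

An atom is *$\mathcal L$-atomic* if its predicate is auxiliary, or if its first argument is a propositional variable or a relation constant. For a fully expanded open branch $\mathcal B$ of a calculus without equality, the structure $\mathcal I(\mathcal B)$ has the domain terms of $\mathcal B$ as its points. An $\mathcal L$-atomic formula is true in it exactly when it belongs to $\mathcal B$. The calculus is *constructively complete* if $\mathcal I(\mathcal B)$ is always a model of the logic in which all of $\mathcal B$ is true.

The *general rule refinement condition* concerns the fully expanded open branches $\mathcal B$ of $\mathsf{ref}(\rho,T)$. It asks that instances of $\rho$ satisfy the following:
$$\text{if } X_0\subseteq\mathcal B \text{ and } \mathcal I(\mathcal B)\not\models X_1,\text{ then } X_i\subseteq\mathcal B\text{ for some } i\ge2 .$$
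In [13] this is required only for instances whose formulae are reflected in $\mathcal I(\mathcal B)$. In our example it holds for all instances.

An *atomic refinement* of $T$ selects any number of denominators in any number of rules. In all permitted instances, the selected denominators must consist of negated $\mathcal L$-atomic formulae. All of them are moved into the premises as above. This covers the refinement of $(\mathsf{box})$ in $\mathrm K_m$, the refinement of frame rules, and the last step in the construction of the hypertableau rules in [13].

For $\mathrm K_m(\neg)$, refining $(\mathsf{box})$ loses completeness. The remedy in [13] is to form $T^+_{\mathrm K_m(\neg)}$ by adding the rule
$$([\neg])\ \frac{\nu([\neg r]p,x)}{\nu(r,x,y)\mid\nu(p,y)}.$$
The calculus $\mathsf{ref}(\mathsf{box},T^+_{\mathrm K_m(\neg)})$ is constructively complete [13, Theorem 4].

## 4 The cost of atomic rule refinement

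We call a calculus *passive* if a negated $\mathcal L$-atomic formula can be a premise only in an instance of a clash rule. Both calculi of Section 2 are passive. They remain so when we add equality-free rules generated from frame conditions, refined atomically or not.

Let $\mu(\ell)$ be the largest product of positive integers with sum $\ell$. Since $d\le3^{d/3}$ for every positive integer $d$, we have $\mu(\ell)\le3^{\ell/3}$, with equality when $3$ divides $\ell$.

**Theorem 1.** *Let $T'$ be an atomic refinement of a passive calculus $T$. If $N$ has a closed $T$-tableau with $\ell$ branches, then it has a closed $T'$-tableau with at most $\mu(\ell)$ branches.*

Passivity cannot be omitted. Extend $\mathsf{ref}(\mathsf{box},T_{\mathrm K_m})$ by the rules $\emptyset/\neg\nu(a,x,x)\mid\nu(a,x,x)$ and $\neg\nu(a,x,x)/\bot$. The result is sound and constructively complete for reflexive $a$. After atomic refinement of the first rule it no longer refutes $\{[a]p,\neg p\}$. Thus Corollary 2 of [13] also needs some such hypothesis for calculi that are not generated by the framework.

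To attain the bound, add to the specification of $\mathrm K_m$ the logically valid sentence
$$\forall x\exists z\forall y\,(\nu(a,x,y)\to\nu(a,x,z)).$$
Skolemisation and atomic refinement yield the rule
$$(g)\ \frac{\nu(a,x,y)}{\nu(a,x,g(x))}.$$
Let $T^g$ be $T_{\mathrm K_m}$ together with $(g)$. It is passive, and it is sound and complete for $\mathrm K_m$. The unrefined box rule can reason about $g(x)$ once, separately from the case analysis which shows that $x$ has a successor. The refined rule has to repeat this reasoning in each case.

**Theorem 2.** *For every $\ell\ge1$ there is a formula of length $O(\ell)$ that has a closed $T^g$-tableau with $\ell$ branches and $O(\ell)$ inferences, while each of its closed $\mathsf{ref}(\mathsf{box},T^g)$-tableaux has at least $\mu(\ell)$ branches.*

A prover may instantiate $y$ in $(\mathsf{box})$ only by terms already on the branch. In that case add the rule $\emptyset/U(g(x))$, with a fresh predicate $U$, to make $g(x)$ available. This does not affect the bounds in Theorem 2 or in Theorem 3 below.

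## 5 Narrow calculi

Theorem 2 concerns one refined calculus. The method of [13] suggests improving such a calculus by changing the specification and adding derived rules. The following definition allows for both.

**Definition 1.** Let $L$ be $\mathrm K_m(\neg)$, or $\mathrm K_m$ with a possibly empty set of frame conditions. A *narrow calculus* for $L$ is a finite set $D$ of rules subject to three conditions.

- **(N1)** Every rule has at most one denominator, except for $(\vee)$ and, if $L=\mathrm K_m(\neg)$, the rule $([\neg])$.
- **(N2)** There is a class $\mathcal C$ of frames on which all rules of $D$ are valid, such that every finite $L$-satisfiable set of formulae is satisfiable on a frame in $\mathcal C$.
- **(N3)** An instance of a rule is permitted only if it sends every formula term of the rule to a subformula of the input.

We write $k_D$ for the largest number of formula terms, subterms included, in a rule of $D$.

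The calculi $\mathsf{ref}(\mathsf{box},T_{\mathrm K_m})$, $\mathsf{ref}(\mathsf{box},T^g)$ and $\mathsf{ref}(\mathsf{box},T^+_{\mathrm K_m(\neg)})$ are narrow, and (N3) holds in them automatically. They stay narrow under the addition of unit propagation rules, rules that introduce subformulae of the input, or contrapositives such as
$$\nu([r]p,x),\ \neg\nu(p,y)\,/\,\neg\nu(r,x,y).\tag{1}$$

We now construct contradictions that a narrow calculus cannot exploit before a branch has been forced into them. Fix $k\ge1$ and a finite set $E$. Using distinct variables $u_e$ other than $p$, put
$$\theta_e=\neg(u_e\vee\neg^{2k+1}u_e)\qquad(e\in E).$$
A branch that contains $\nu(\theta_e,t)$ closes in $O(k)$ non-branching inferences of $T_{\mathrm K_m}$.

Let $N$ be a finite set of formulae built from the $\theta_e$ and the variable $p$, with no $\theta_e$ itself a member of $N$. The subformulae of the $\theta_e$, including the $\theta_e$ themselves, are *inner*. The other subformulae of $N$ are *outer*. A literal $\nu(\xi,t)$ or $\neg\nu(\xi,t)$ *touches* $e$ if $\xi$ is a subformula of $\theta_e$. A literal is *clean* if it touches no $e$.

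Given a frame and a set $A\subseteq E$, the *reading* $A$ evaluates outer formulae as if the $\theta_e$ were atoms. It makes $p$ and the $\theta_e$ with $e\in A$ true everywhere, and the other $\theta_e$ false everywhere.

**Definition 2.** A *test* for $N$ consists of a frame, a point $w$, and a set $\mathcal A$ of readings with $E\in\mathcal A$, such that:

- **(T1)** $N$ is true at $w$ in every reading in $\mathcal A$;
- **(T2)** the extensions of each outer formula in these readings form a chain under inclusion.

In a test, $o$ denotes $w$, and we fix one interpretation of $f$ for all readings. For outer $\xi$, consider the readings in which some $\alpha$-successor of $v$ falsifies $\xi$. If there are any, take one with the largest extension of $\xi$, and let $f(\alpha,\xi,v)$ be such a successor. By (T2), this choice meets the witness condition in all readings. For inner $\xi$, let $f(\alpha,\xi,v)$ be an $\alpha$-successor of $v$ if there is one. All remaining values are arbitrary.

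Every ground term now denotes a point. A clean literal *holds in the test* if it is true in all its readings.

**Lemma 1.** *Let $D$ be narrow, let $k\ge k_D$, and take a test for $N$ on a frame in $\mathcal C$. Consider a permitted instance of a rule of $D$ with at most one denominator. Suppose that its premises are clean and hold in the test. Then the rule is not a closure rule, its clean conclusions hold in the test, and a conclusion can touch $e$ only if $e\in\bigcap\mathcal A$.*

## 6 Lower bounds for $\mathrm K_m$ and $\mathrm K_m(\neg)$

Let $E=(\{1,\dots,n\}\times\{0,1\})\cup\{*\}$. We define formulae $\chi_{is}$ and an operator $\Delta$ according to the logic.

| Logic | $\chi_{is}$ | $\Delta\phi$ |
|---|---|---|
| $\mathrm K_m$ | $\theta_{is}\vee\langle a\rangle p$ | $[a]\phi$ |
| $\mathrm K_m(\neg)$ | $[\neg a]\theta_{is}$ | $[a]\langle b\rangle\phi$ |

For $1\le i\le n$ put
$$\gamma_i=\chi_{i0}\vee\chi_{i1},\qquad \phi_{n+1}=\theta_*,\qquad \phi_i=\gamma_i\wedge\Delta\phi_{i+1}.$$
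Let $\Phi_{n,k}=\phi_1$. This formula has length $O(nk)$.

**Theorem 3.** *Let $(L,T)$ be $(\mathrm K_m,T^g)$ with $m\ge1$, or $(\mathrm K_m(\neg),T_{\mathrm K_m(\neg)})$ with $m\ge2$.*

1. *$\Phi_{n,k}$ has a closed $T$-tableau with $4n+1$ branches and $O(nk)$ inferences.*
2. *If $D$ is a narrow calculus for $L$ and $k\ge k_D$, then every closed $D$-tableau for $\Phi_{n,k}$ has at least $2^n$ branches.*

In particular, the refined calculus for $\mathrm K_m(\neg)$ does not polynomially simulate the generated one, and neither does any narrow extension of it. Taking $k=n$ gives a single family of formulae that is eventually hard for every narrow calculus for the logic.

## 7 The cost of general rule refinement

We use a theorem of Rabin [11]; see also [3]. *For every total recursive $G$ there is a total recursive $h:\mathbb N\to\{0,1\}$ such that every Turing machine computing $h$ takes more than $G(n)$ steps for all but finitely many $n$.*

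Given a total recursive $F$, choose such an $h$ for $G(n)=2^{2^{n+F(n)}}$. Let $M$ be a register machine that computes $h$. It starts at instruction $0$, with the input in its first register and zero in the others.

Take four relation constants $a,b,c_0,c_1$. The auxiliary symbols are a constant $0$, a function $s$, predicates $Z,S,P$, and a predicate $Q_i$ for each instruction $i$. The following rules measure paths and start the machine:
$$
\frac{\nu(b,x,y)}{Z(0),\ P(x,0)}\qquad
\frac{\nu(a,x,y),\ P(y,z)}{S(z,s(z)),\ P(x,s(z))}\qquad
\frac{P(x,z)}{Q_0(x,z,0,\dots,0)}.
$$
Write $\bar z[j:=t]$ for $\bar z$ with its $j$th entry replaced by $t$. An instruction $i$ that increments register $j$ and goes to $i'$ gives the rule
$$\frac{Q_i(x,\bar z)}{S(z_j,s(z_j)),\ Q_{i'}(x,\bar z[j:=s(z_j)])}.$$
An instruction $i$ that goes to $i'$ if register $j$ is zero, and otherwise decrements it and goes to $i''$, gives
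$$\frac{Q_i(x,\bar z),\ Z(z_j)}{Q_{i'}(x,\bar z)}\qquad
\frac{Q_i(x,\bar z),\ S(y,z_j)}{Q_{i''}(x,\bar z[j:=y])}.$$
An instruction $i$ that halts with output $e$ gives $Q_i(x,\bar z)/\nu(c_e,x,x)$. Finally there is one branching rule,
$$(\rho)\ \frac{P(x,z)}{\nu(c_0,x,x)\mid\nu(c_1,x,x)}.$$

Read as universally quantified implications, these rules are frame conditions. Each rule is an atomic refinement of the rule generated from its condition. Let $L_M$ be $\mathrm K_m$, for $m=4$, with these frame conditions. Let $T_M$ be $\mathsf{ref}(\mathsf{box},T_{\mathrm K_m})$ together with the rules.

With $E=\{0,1\}$ and $k=n\ge1$, put
$$N_n=\{\langle a\rangle^n\langle b\rangle p,\ [c_0]\theta_0,\ [c_1]\theta_1\}.$$
The rule $\rho$ refutes $N_n$ by trying both loops. We show that a narrow calculus has to find out which loop is really forced, and hence has to compute $h(n)$.

**Theorem 4.** *Let $F$ be total recursive and let $M$ be chosen as above.*

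1. *$T_M$ and $\mathsf{ref}(\rho,T_M)$ are sound and constructively complete for $L_M$, and the general rule refinement condition holds for $\rho$. The calculus $\mathsf{ref}(\rho,T_M)$ is narrow and terminates on finite inputs, so $L_M$ is decidable.*
2. *$N_n$ has length $O(n)$ and has a closed $T_M$-tableau with two branches and $O(n)$ inferences.*
3. *For every narrow calculus $D$ for $L_M$ and all but finitely many $n$, every closed $D$-tableau for $N_n$ has more than $F(n)$ inferences.*

The example has to depend on $F$. For a fixed complete calculus and a recursive sequence of finite unsatisfiable inputs, exhaustive search gives a recursive bound on the number of inferences.

## 8 Concluding remarks

Both refinement conditions of [13] are meant to preserve completeness, but they differ greatly in their effect on proofs. In passive calculi the atomic condition limits the growth in branches to $\mu(\ell)$. The general condition gives no uniform recursive limit on the growth in inferences, even when the refined calculus terminates.

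The restrictions on narrow calculi matter. It is observed in [13] that analytic cut [5] makes an unrefined rule derivable from its refinements. In our examples, cut on subformulae together with rule (1) simulates $(\mathsf{box})$. It also supplies the negative premise of the refined rule $\rho$ in a short refutation of $N_n$. So (N1) cannot be relaxed to admit analytic cut. Nor can (N3) be dropped, since the non-branching rule $\emptyset/\nu(p\vee\neg p,x)$ followed by $(\vee)$ is a cut.

We make no claim about auxiliary symbols with formula arguments, or about provers that reuse lemmas across branches. Refinement may also still pay off in practice, because a short unrefined proof can be hard to find. Our results show that any such gain in search can come with a large loss in the size of the best proof, and that no narrow calculus avoids this loss in the examples above.

## Appendix: Proofs

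### Proof of Theorem 1

By definition, $\mu(i)\mu(j)\le\mu(i+j)$. Also $\mu(i)+\mu(j)\le\mu(i+j)$. For $i,j\ge2$ this follows from the first inequality. For $j=1$, increase one factor of $\mu(i)$ by one, and likewise for $i=1$.

For a set $H$ of $\mathcal L$-atomic formulae, write $\neg H=\{\neg\xi\mid\xi\in H\}$. The theorem is the case $H=\emptyset$ of the following claim.

*Claim.* Let $\Gamma$ be a set of literals. Suppose that a closed $T$-tableau with $\ell$ branches has its root contained in $\Gamma\cup\neg H$. Then there is a finite $T'$-tableau with root $\Gamma$ and at most $\mu(\ell)$ branches, each of which is closed or contains a member of $H$.

We use induction on the number of inferences. Let the first inference be $X_0/X_1\mid\dots\mid X_n$.

If $X_0\not\subseteq\Gamma$, then some premise is $\neg\xi$ with $\xi\in H$. By passivity the inference is a clash. Its other premise $\xi$ is unnegated and so lies in $\Gamma$. The single node $\Gamma$ is therefore as required.

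Now let $X_0\subseteq\Gamma$. If $n=0$, apply the same closure rule. Otherwise let the immediate subtableaux have $\ell_1,\dots,\ell_n$ branches. Number the denominators so that the selected ones are $X_j=\neg H_j$ for $1\le j\le d$, where $0\le d\le n$. The induction hypothesis gives $T'$-tableaux $\mathcal T_j$ with at most $\mu(\ell_j)$ branches, as follows.

- For $j\le d$, the root is $\Gamma$, and every branch is closed or meets $H\cup H_j$.
- For $j>d$, the root is $\Gamma\cup X_j$, and every branch is closed or meets $H$.

Call a branch *unfinished* if it is open and does not meet $H$. Start with the node $\Gamma$. For $j=1,\dots,d$ in turn, append the inferences of $\mathcal T_j$ to every unfinished branch. Each branch that is still unfinished then contains $X_0$ and a member of each of $H_1,\dots,H_d$. These are the premises of an instance of a rule of $T'$ with denominators $X_{d+1},\dots,X_n$. Apply it, and continue with $\mathcal T_{d+1},\dots,\mathcal T_n$. If $d=n$, the rule closes the branch.

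No branch remains unfinished, and the number of branches is at most
$$\prod_{j\le d}\mu(\ell_j)\cdot\max\Bigl(1,\sum_{j>d}\mu(\ell_j)\Bigr)\le\mu(\ell).\qquad\blacksquare$$

### Proof of Theorem 2

Choose positive integers $d_1,\dots,d_n$ with sum $\ell$ and product $\mu(\ell)$. With distinct variables $p_{ij}$, for $1\le j\le d_i$, put
$$\eta_{ij}=\langle a\rangle p_{ij}\quad(i<n),\qquad \eta_{nj}=\neg(p_{nj}\vee\neg p_{nj}),\qquad\delta_i=\eta_{i1}\vee\dots\vee\eta_{id_i}.$$
Let $\psi_n=\delta_n$, and let $\psi_i=\delta_i\wedge[a]\psi_{i+1}$ for $i<n$. The formula is $\psi_1$.

*The short tableau.* From $\nu(\psi_i,t)$ with $i<n$, derive $\nu(\delta_i,t)$ and $\nu([a]\psi_{i+1},t)$. Apply $(\mathsf{box})$ with $y=g(t)$. Below $\neg\nu(a,t,g(t))$, split $\delta_i$ into $d_i$ branches. Each closes by means of $(\Diamond)$ and $(g)$. The other child contains $\nu(\psi_{i+1},g(t))$, and we continue there. Finally $\psi_n$ closes with $d_n$ branches. In total there are $\ell$ branches and $O(\ell)$ inferences.

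*The lower bound.* Give $o$ depth $0$, and give $f(\alpha,\phi,t)$ and $g(t)$ the depth of $t$ plus one. By induction on inferences, every literal in a refined tableau has one of two forms.

- It is $\nu(\xi,t)$ for a positive occurrence of $\xi$ in $\psi_1$, or $\neg\nu(\xi,t)$ for a negative one. The number of boxes above the occurrence is the depth of $t$.
- It is an edge $\nu(a,t,t')$, where the depth of $t'$ exceeds that of $t$ by one.

Fix a closed refined tableau and a tuple $\sigma$ with $1\le\sigma_i\le d_i$. The only disjunctions that can be split are the partial disjunctions of the $\delta_i$. Follow the branch $\mathcal B_\sigma$ that always takes the side containing $\eta_{i\sigma_i}$. A literal about a subformula of $\eta_{ij}$ can occur on $\mathcal B_\sigma$ only if $j=\sigma_i$. We show that such a literal does occur for every $i$.

Only the variables $p_{nj}$ occur with both polarities. Hence $\mathcal B_\sigma$ closes on one of them, at a term of depth $n-1$. This settles $i=n$.

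A formula literal at depth $i\ge1$ requires an edge into depth $i$ on the branch. The first such edge cannot come from $(g)$, so it comes from $(\Diamond)$. The premise of that inference is a formula literal at depth $i-1$, and by polarity it is $\neg\nu([a]\neg p_{ij},t)$ for some $j$. Downward induction from $i=n-1$ settles all $i<n$.

Thus $\mathcal B_\sigma$ determines $\sigma$, and there are at least $d_1\cdots d_n=\mu(\ell)$ branches. $\blacksquare$

### Proof of Lemma 1

Let $\sigma$ be the substitution of the instance. Call a formula *seen* if it is $\pi\sigma$ for a formula term $\pi$ of the rule. At most $k$ formulae are seen. For each $e\in E$ we can therefore choose $j_e\in\{1,\dots,2k+1\}$ such that $\neg^{j_e}u_e$ is not seen.

Fix $A\in\mathcal A$ and a truth value $\beta$. We extend the reading $A$ to the inner formulae, giving each of them the same value at all points.

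- For $e\notin A$, give $u_e$ the value $\beta$ and evaluate as usual. Then $\theta_e$ is false.
- For $e\in A$, make $u_e$ false and evaluate as usual, except that $\neg^{j_e}u_e$ receives the value of $\neg^{j_e-1}u_e$. Then $\neg^{2k+1}u_e$ is false and $\theta_e$ is true.

This agrees with the reading $A$ on all $\theta_e$. Every subformula $\xi$ of $N$ now has an extension $\|\xi\|$. These extensions obey the semantic clauses of the connectives, except possibly at the unseen formulae $\neg^{j_e}u_e$. The function $f$ of the test satisfies the witness condition with respect to them. For inner formulae this is because their extensions are empty or contain all points.

We turn this into a genuine model on the same frame. Instantiate the relation variables of the rule as $\sigma$ does. Treat each formula variable $q$ of the rule as a propositional variable with extension $\|q\sigma\|$, which is defined by (N3). Since the exceptional formulae are unseen, induction shows that every formula term $\pi$ of the rule has extension $\|\pi\sigma\|$.

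For these terms $\pi$, let $f(\alpha,\pi,v)$ be the value of $f(\alpha,\pi\sigma,v)$ in the test. This satisfies the witness condition. Choose the other values of $f$ so that they satisfy it too. Assign to each domain variable $x$ the point denoted by $x\sigma$. A literal of the rule is true in this model exactly when its $\sigma$-instance is true under $\|\cdot\|$.

The premises are therefore true in the model. By validity, the rule has a denominator, and the instances of its conclusions are true under $\|\cdot\|$. This holds for all $A\in\mathcal A$ and both values of $\beta$. In particular, the clean conclusions hold in the test.

Finally, suppose that $e\notin A$ for some $A\in\mathcal A$. With this $A$, each formula $\neg^iu_e$ takes both truth values as $\beta$ varies. The two remaining subformulae of $\theta_e$ change their values when $A$ is replaced by $E$. So every literal touching $e$ is false for one of our choices, and cannot be a conclusion. $\blacksquare$

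### Proof of Theorem 3

*Part 1.* From $\nu(\phi_i,t)$ with $i\le n$, derive $\nu(\gamma_i,t)$ and $\nu(\Delta\phi_{i+1},t)$.

For $\mathrm K_m$, apply $(\mathsf{box})$ with $y=g(t)$. Below $\neg\nu(a,t,g(t))$, split $\gamma_i$ into four branches. Two contain some $\theta_{is}$ and close in $O(k)$ inferences. The other two contain $\langle a\rangle p$ and close by means of $(\Diamond)$ and $(g)$. The right child of $(\mathsf{box})$ contains $\nu(\phi_{i+1},g(t))$.

For $\mathrm K_m(\neg)$, apply $(\mathsf{box})$ with $y=t$. Below $\neg\nu(a,t,t)$, split $\gamma_i$, and apply $(\mathsf{box})$ with $y=t$ to each $[\neg a]\theta_{is}$. The branches with $\neg\nu(\neg a,t,t)$ yield $\nu(a,t,t)$ and close. The branches with $\nu(\theta_{is},t)$ also close. The right child of the first $(\mathsf{box})$ contains $\nu(\langle b\rangle\phi_{i+1},t)$, which yields $\phi_{i+1}$ at a new term without branching.

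Each level thus contributes four branches, and $\phi_{n+1}$ contributes one.

*Part 2.* In the case of $\mathrm K_m$, call a point *active* if it has an $a$-successor. In the case of $\mathrm K_m(\neg)$, call it active if every point is an $a$-successor of it. In a reading $A$, the formula $\chi_{is}$ is true everywhere if $(i,s)\in A$. Otherwise it is true exactly at the active points.

We first construct a test $\tau_j$ for each $j\in\{1,\dots,n\}$. In $\phi_1$, replace $\gamma_j$ and $p$ by $\top$, and the remaining $\theta_e$ by $\bot$. The result is true at $v_1$ in the following frame with points $v_1,\dots,v_j$.

- For $\mathrm K_m$, let $a$ be the path $v_1,\dots,v_j$.
- For $\mathrm K_m(\neg)$, let $a$ relate each of $v_1,\dots,v_{j-1}$ to all points and $v_j$ to none. Let $b$ be the universal relation.

Indeed, by downward induction on $i\le j$, the modified $\phi_i$ is true at $v_i$. In the second frame $[b]\langle b\rangle\top$ and $[\neg b]\langle b\rangle\top$ are also true at $v_1$.

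By (N2), the same formulae are true at a point $w_j$ of some frame in $\mathcal C$. Their truth does not depend on the valuation. For $\mathrm K_m(\neg)$, every point of that frame has a $b$-successor. Let $\tau_j$ consist of this frame, the point $w_j$, and the readings
$$\{(j,0)\},\qquad\{(j,1)\},\qquad E.$$

In the first two readings $\gamma_j$ is true everywhere, so $\phi_1$ is true at $w_j$. In the reading $E$, every $\phi_i$ is true everywhere, by downward induction on $i$. This proves (T1).

For (T2), each of $\chi_{j0},\chi_{j1}$ has at most two extensions, one of which contains all points. Any other outer formula contains $\theta_{j0},\theta_{j1}$ only within $\gamma_j$, so it has the same extension in the first two readings. All $\theta_e$ occur positively in $\phi_1$, so within any one subformula they all have the same polarity. The common extension is therefore comparable with the extension in the reading $E$.

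For $J\subseteq\{1,\dots,n\}$, call a node *$J$-good* if its literals are clean and hold in $\tau_j$ for all $j\in J$. The root is $\{1,\dots,n\}$-good. It suffices to show that, in a closed $D$-tableau, at least $2^{|J|}$ branches pass through each $J$-good node. We use induction on the height of the subtableau. The case $J=\emptyset$ is trivial, so let $J\ne\emptyset$.

Suppose that the rule applied at the node has at most one denominator. The readings of each test have empty intersection. By Lemma 1, the rule is not a closure rule and the child is $J$-good, so the induction hypothesis applies.

Otherwise the rule is $(\vee)$ or $([\neg])$, with a premise $\nu(\xi,t)$ in which $\xi$ is outer. There are three cases.

1. $\xi=\neg\gamma_i\vee\neg\Delta\phi_{i+1}$. This formula is false everywhere in the reading $E$, so the case cannot arise.
2. $\xi=\chi_{is}$. Each $\tau_j$ with $j\in J$ has a reading that omits $(i,s)$. Hence $t$ denotes an active point in each of these tests. For $\mathrm K_m$, the child with $\nu(\langle a\rangle p,t)$ is $J$-good. For $\mathrm K_m(\neg)$, the child with $\nu(a,t,t')$ is $J$-good, whichever term $t'$ was used. The induction hypothesis applies to that child.
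3. $\xi=\gamma_i$. For $j\in J\setminus\{i\}$, the reading $\{(j,0)\}$ shows that $t$ denotes an active point in $\tau_j$. Both $\nu(\chi_{i0},t)$ and $\nu(\chi_{i1},t)$ therefore hold in $\tau_j$. So both children are $(J\setminus\{i\})$-good, and at least $2\cdot2^{|J|-1}$ branches pass through the node. $\blacksquare$

### Proof of Theorem 4

*Part 1.* All rules of both calculi are valid on the frames of $L_M$. Thus both calculi are sound, and $\mathsf{ref}(\rho,T_M)$ is narrow. Neither calculus derives a negated relational or auxiliary literal.

Let $\mathcal B$ be a fully expanded open branch of $T_M$. The usual induction on formulae shows that its literals are true in $\mathcal I(\mathcal B)$. The box case uses that every edge of $\mathcal I(\mathcal B)$ lies on $\mathcal B$. Interpret $0$ and $s$ by the corresponding terms where these occur on $\mathcal B$, and arbitrarily elsewhere. The premises of the frame rules are function-free atoms, and $\mathcal B$ is saturated under these rules. Hence $\mathcal I(\mathcal B)$ satisfies the frame conditions, and $T_M$ is constructively complete.

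Write $\underline n$ for the numeral $s^n(0)$. Induction on inferences gives the following facts about a branch of $\mathsf{ref}(\rho,T_M)$.

- $Z$ holds only of $0$, and $S$ holds only of pairs $(\underline n,\underline{n+1})$.
- Every argument of $P$ or $Q_i$ other than the first is a numeral $\underline n$. When it occurs, the branch contains $Z(0)$ and $S(\underline j,\underline{j+1})$ for all $j<n$.
- $P(t,\underline n)$ occurs only if the branch has an $a$-path of length $n$ from $t$ to a term with a $b$-successor.
- The atoms $Q_i(t,\dots)$ describe configurations in runs of $M$ on inputs $n$ for which $P(t,\underline n)$ occurs.

By the second fact, a fully expanded open branch carries each such run to its end. Together with $P(t,\underline n)$ it therefore contains $\nu(c_{h(n)},t,t)$. If $\nu(c_0,t,t)$ is false in $\mathcal I(\mathcal B)$, it is not on the branch, so $\nu(c_1,t,t)$ is. This is the general rule refinement condition. The branch is also saturated under $\rho$, so the argument above gives constructive completeness of $\mathsf{ref}(\rho,T_M)$.

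For termination, let the input be finite with modal depth $d$. Edges are either loops or are created by $(\Diamond)$. Formula literals occur only at terms built from $o$ by $f$. At a term of depth $i$ they concern subformulae of the input with modal depth at most $d-i$. So there are finitely many such literals and finitely many edges. Every $a$-edge increases depth, so there are finitely many $P$-atoms. Each of them starts a finite run of $M$. Thus every branch contains finitely many literals.

*Part 2.* Expand the diamonds and derive $P(o,\underline n)$ in $O(n)$ non-branching inferences. Apply $\rho$. In the branch with $\nu(c_e,o,o)$, the rule $(\Box)$ gives $\nu(\theta_e,o)$, which closes in $O(n)$ further inferences.

*Part 3.* The fully expanded $\mathsf{ref}(\rho,T_M)$-tableau for $\{\langle a\rangle^n\langle b\rangle p\}$ has a single branch, which is open. Its only atom of the form $P(o,\cdot)$ is $P(o,\underline n)$. So $o$ has no $c_{1-h(n)}$-successor on it. By Part 1, the set
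$$\{\langle a\rangle^n\langle b\rangle\top,\ [c_{1-h(n)}]\bot\}$$
is $L_M$-satisfiable.

Let $D$ be narrow for $L_M$, and let $n\ge\max(1,k_D)$. By (N2), this set is true at a point of a frame in $\mathcal C$. That frame and point, with the readings $\{h(n)\}$ and $\{0,1\}$, form a test for $N_n$. Here (T1) follows from the choice of the point, and (T2) from monotonicity.

Call a sequence of non-branching $D$-inferences from the root for $N_n$ *decisive* if its last inference, and no earlier one, produces a literal that is not clean. Repeated use of Lemma 1 gives two facts.

- In every decisive sequence, the literals that are not clean touch $h(n)$. They do not touch $1-h(n)$.
- Every closed $D$-tableau for $N_n$ begins with a decisive sequence. Indeed, while all literals are clean, no closure rule applies, and $(\vee)$ does not apply because no outer formula is a disjunction.

We can therefore compute $h(n)$ by finding any decisive sequence. Domain variables may be instantiated by arbitrary terms, so we search through proof skeletons, as in [8].

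A skeleton of length $l$ specifies, for each inference, the rule and the values of its formula and relation variables. It also names, for each premise, a root literal or an earlier conclusion. By (N3) there are $(n+l)^{O(l)}$ skeletons, with a constant that depends on $D$. After the domain variables have been renamed apart, a skeleton is realised by a sequence of inferences exactly when all premises unify simultaneously with the named literals. Variables left free by the unifier can be set to $o$. Whether the sequence is decisive, and which index it touches, depends only on the skeleton.

Consider the algorithm that searches skeletons in order of length and runs $M$ in parallel, returning the first answer. For the finitely many $n<\max(1,k_D)$ it runs only $M$. This algorithm computes $h$.

If $N_n$ has a closed $D$-tableau with at most $F(n)$ inferences, then a Turing machine implementing the algorithm halts on $n$ within $2^{(n+F(n))^{O(1)}}$ steps. For large $n$ this is less than $G(n)$. By the choice of $h$, it can happen for only finitely many $n$. $\blacksquare$
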